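# Comparing Annealing Paths with One Summation by Parts

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealed importance sampling (AIS) estimates a partition function by moving along a path of distributions, and its accuracy depends on the path. Grosse, Maddison and Salakhutdinov (2013) proved that, in any exponential family, geometric averages, moment averages and moment splines have the same asymptotic bias under perfect transitions and a linear schedule. Their argument expands the KL divergence to second order, passes to an integral of the Fisher information, and evaluates that integral path by path. We give a simpler proof which computes the bias from finite sums. The inequality $|y-\tanh y|\le |y|^3/3$ lets us symmetrize the bias, and one summation by parts then handles all three paths. The proof supplies an error term and recovers the optimal binned schedule.

## 1. Introduction

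Comparing probabilistic models by likelihood requires their normalizing constants, which can seldom be computed exactly. AIS (Neal, 2001; Jarzynski, 1997) is a standard way to estimate them, for instance in restricted Boltzmann machines (Salakhutdinov & Murray, 2008). It connects an easy distribution to the model through a sequence of small changes, and the choice of sequence can matter a great deal (Gelman & Meng, 1998).

Grosse et al. (2013) compared three choices for exponential families: interpolating the natural parameters $\eta$, interpolating the moments $s$, and a spline which combines the two. Their main theoretical result (their Theorem 2) is that all three have the same cost,

$$\tfrac12\,(\eta(1)-\eta(0))^T(s(1)-s(0)).$$

The cost is an integral of the Fisher information. Their Theorem 1 identifies it as the limit of $K$ times the bias of a $K$-step run.

In this paper, we prove both the value of the integral and the limit of the bias, assuming neither of those theorems. The bias is computed in two elementary steps, without differentiating a divergence or using the Fisher information matrix. The value of the integral follows from the same computation by dominated convergence. The theorem belongs to Grosse et al., and our contribution is the proof.

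## 2. Measuring the Bias of AIS

Let $p_\beta=f_\beta/\mathcal Z_\beta$, for $0\le\beta\le1$, be a path $\gamma$ of strictly positive densities with respect to a $\sigma$-finite measure. It runs from an initial distribution $p_a$ to a target $p_b$. Under the linear schedule with $K$ steps, a subscript $k$ denotes the value at $\beta=k/K$.

One run of AIS returns the weight

$$w=\mathcal Z_a\prod_{k=0}^{K-1}\frac{f_{k+1}(x_k)}{f_k(x_k)}.$$

We assume *perfect transitions*, so that each $x_k$ is an exact sample from $p_k$. Substituting $f_k=\mathcal Z_kp_k$ gives the bias of the log weight:

$$\delta=\log\mathcal Z_b-\mathbb E[\log w]=\sum_{k=0}^{K-1}\mathrm D_{\rm KL}(p_k\|p_{k+1}). \tag{1}$$

Write $u_\beta(x)=\partial_\beta\log p_\beta(x)$ for the score. The *cost functional* is

$$\mathcal F(\gamma)=\frac12\int_0^1\mathbb E_{p_\beta}[u_\beta^2]\,d\beta. \tag{2}$$

By the chain rule, this is the functional $\frac12\int_0^1\dot\theta^TG_\theta\dot\theta\,d\beta$ of Grosse et al., where $\theta$ parameterizes the family and $G_\theta$ is the Fisher information matrix.

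We will work with the symmetrized divergence

$$J(p,q)=\mathrm D_{\rm KL}(p\|q)+\mathrm D_{\rm KL}(q\|p)=\int(q-p)\log\frac qp .$$

Sums of $J$ over consecutive distributions have been used to tune tempered transitions (Behrens et al., 2012) and parallel tempering (Syed et al., 2021). The closest precedent for our argument is due to Brekelmans et al. (2020; 2022, Proposition 3.1). They showed that on the geometric path this sum telescopes, so that the forward and reverse biases add up to exactly $J(p_a,p_b)/K$. Our summation by parts extends their identity to the other two paths.

That identity does not say how the total divides between the two directions. Zenn & Bamler (2024) obtained the forward bias on the geometric path using derivatives of the log partition function. Syed et al. (2024) expanded the bias with an $O(K^{-2})$ error, using three derivatives of the KL divergence. Patel et al. (2026) study the harder setting of imperfect transitions.

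The evaluation of (2) is also familiar in information geometry. See Dabak & Johnson (2002) for the geometric path, and Amari (2016, Theorem 3.2), Nielsen (2023) and Elshiaty & Petra (2026, Lemma 2.1) for both the geometric and moment paths. These results concern the integral alone.

## 3. Symmetrizing the Bias

Define the *discrete cost*

$$\mathcal F_K(\gamma)=\frac K2\sum_{k=0}^{K-1}J(p_k,p_{k+1}). \tag{3}$$

By (1), this is $K$ times the average of the forward and reverse biases.

Call a path *dominated* if $\log p_\beta(x)$ is continuous and piecewise $C^1$ in $\beta$, with finitely many breakpoints independent of $x$, and there is a function $M$ with

$$|u_\beta(x)|\le M(x),\qquad C:=\sup_\beta\mathbb E_{p_\beta}[M^3]<\infty .$$

We check in Section 4 that this holds automatically for the three paths of interest.

**Theorem 1.** *On a dominated path,*

*(a) $|K\delta-\mathcal F_K(\gamma)|\le C/(12K)$ for every $K\geq 1$;*

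*(b) $\mathcal F_K(\gamma)\to\mathcal F(\gamma)$ as $K\to\infty$.*

*Proof.* Let $L_k=\log(p_{k+1}/p_k)$, so that $|L_k|\le M/K$.

(a) The function $(p_k+p_{k+1})\tanh(L_k/2)$ equals $p_{k+1}-p_k$, so it integrates to zero. Hence

$$
\begin{aligned}
\tfrac12J(p_k,p_{k+1})-\mathrm D_{\rm KL}(p_k\|p_{k+1})
&=\int(p_k+p_{k+1})\,\frac{L_k}2\\
&=\int(p_k+p_{k+1})\Big(\frac{L_k}2-\tanh\frac{L_k}2\Big).
\end{aligned} \tag{4}
$$

Since $|y-\tanh y|=\int_0^{|y|}\tanh^2t\,dt\le|y|^3/3$, this is at most $C/(12K^3)$ in absolute value. Sum over $k$ and multiply by $K$.

(b) Substituting $p_{k+1}-p_k=\int_{k/K}^{(k+1)/K}p_\beta u_\beta\,d\beta$ into (3) gives

$$\mathcal F_K(\gamma)=\frac12\int_0^1\mathbb E_{p_\beta}\big[u_\beta\cdot KL_{\lfloor K\beta\rfloor}\big]\,d\beta .$$

Away from the breakpoints, the difference quotient $KL_{\lfloor K\beta\rfloor}$ tends to $u_\beta$. The product in brackets is bounded in absolute value by $M^2$, which justifies both the exchange of integrals and the passage to the limit (2). □

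Only part (a) is needed to compute the bias. Part (b) identifies the answer with the integral.

## 4. Averaging in Exponential Families

Consider the exponential family

$$p_\eta(x)=h(x)\exp(\eta^Tg(x))/\mathcal Z(\eta)$$

on the set where $h>0$, with moments $s=\mathbb E[g]$. Let $\bar s(\beta)=(1-\beta)s(0)+\beta s(1)$. The three paths of Grosse et al. are defined as follows.

- On the *geometric path* $\gamma_{GA}$, the function $\eta(\beta)$ is affine.
- On the *moment path* $\gamma_{MA}$, we have $s(\beta)=\bar s(\beta)$ for all $\beta$.
- The *moment spline* $\gamma_{MAS}$ has knots $0=\tau_0<\tau_1<\dots<\tau_{R+1}=1$. We have $s=\bar s$ at every knot, and $\eta$ is affine between consecutive knots.

We follow the conventions of Wainwright & Jordan (2008), on whom Grosse et al. rely for the existence of $\gamma_{MA}$: the representation is minimal, and the domain $\{\eta:\mathcal Z(\eta)<\infty\}$ is open. Minimality loses nothing, since removing redundant statistics changes neither the paths nor the quantities in Theorem 2. The appendix treats endpoints on the boundary of a domain which is not open.

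We use only the textbook facts needed to define these paths and their costs (Brown, 1986, Chapters 2–3; Wainwright & Jordan, 2008, Chapter 3):

- $\mathcal Z$ and all moments of $g$ are finite, smooth functions of $\eta$ on the convex domain.
- The map $\eta\mapsto s$ is a diffeomorphism onto an open convex set.

On each of the three paths, $\eta$, $s$ and $\log\mathcal Z$ are therefore Lipschitz and piecewise $C^1$ in $\beta$. The score $\dot\eta^Tg-\partial_\beta\log\mathcal Z$ is bounded by $M=c(1+\|g\|)$ for some constant $c$. Also, $\mathbb E_{p_\beta}\|g\|^4$ is continuous on $[0,1]$, hence bounded. So all three paths are dominated.

### 4.1. Equality of the Three Costs

The three paths share one property: $\eta$ bends only where the moments equal $\bar s$. The proof needs nothing more about their shape.

**Theorem 2** (Grosse et al., 2013). *In any exponential family, and for any choice of knots,*

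$$\mathcal F(\gamma_{GA})=\mathcal F(\gamma_{MA})=\mathcal F(\gamma_{MAS})=\tfrac12(\eta(1)-\eta(0))^T(s(1)-s(0)). \tag{5}$$

*Under perfect transitions and a linear schedule, $K\delta$ equals this value up to $O(1/K)$ on each path.*

*Proof.* The log ratio of two members of the family is $(\eta'-\eta)^Tg$ plus a constant. The constant integrates to zero against $p_{\eta'}-p_\eta$, so

$$J(p_\eta,p_{\eta'})=(\eta'-\eta)^T(s'-s). \tag{6}$$

Put $r=s-\bar s$. Then $r_0=r_K=0$ and

$$s_{k+1}-s_k=\frac{s(1)-s(0)}K+(r_{k+1}-r_k).$$

Insert this into (3) using (6). The first term telescopes, and summing the second by parts gives

$$\boxed{\;2\mathcal F_K=(\eta(1)-\eta(0))^T(s(1)-s(0))-K\sum_{k=1}^{K-1}(\eta_{k+1}-2\eta_k+\eta_{k-1})^Tr_k .\;} \tag{7}$$

On $\gamma_{GA}$, the first factor of every summand is zero. On $\gamma_{MA}$, the second factor is zero. On $\gamma_{MAS}$, the first factor is zero unless $|k/K-\tau_j|<1/K$ for an interior knot $\tau_j$. There are at most $2R$ such indices. At each of them both factors are $O(1/K)$, because $\eta$ and $r$ are Lipschitz and $r(\tau_j)=0$.

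In every case, $\mathcal F_K$ equals the right side of (5) up to $O(1/K)$. Theorem 1(a) gives the claim about $K\delta$, and Theorem 1(b) gives (5). □

When the knots lie on the grid, the remaining summands have $r_k=0$ as well. In that case the forward and reverse biases add up to exactly $J(p_a,p_b)/K$ on all three paths.

If only the integrals in (5) are wanted, the same decomposition gives them directly. We have $u_\beta=\dot\eta^T(g-s)$ and $\dot s=\mathbb E[(g-s)u_\beta]$, so

$$2\mathcal F=\int_0^1\dot\eta^T\dot s\,d\beta=(\eta(1)-\eta(0))^T(s(1)-s(0))+\int_0^1\dot\eta^T\dot r\,d\beta. \tag{8}$$

The last integral vanishes, since either $r\equiv0$, or $[0,1]$ splits into intervals on which $\dot\eta$ is constant and at whose ends $r=0$. The first equality in (8) is the starting point of Grosse et al. Subtracting $\bar s$ merges their three cases into one calculation.

### 4.2. Allocating Steps to Segments

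The optimal binned schedule follows by the allocation argument of Grosse et al. Take a finite sequence of distributions $q_0,q_1,\dots$ in the family, with consecutive ones distinct. Join $q_j$ to $q_{j+1}$ by a geometric or a moment path, and give this segment $K_j\ge1$ linearly spaced steps. Let $K=\sum_jK_j$ and $F_j=\frac12J(q_j,q_{j+1})>0$. Each $F_j$ can be computed from (6).

**Theorem 3** (Grosse et al., 2013). *Under perfect transitions, every sequence of allocations satisfies*

$$\liminf_{K\to\infty}K\delta\ge\Big(\sum_j\sqrt{F_j}\Big)^2 .$$

*The allocation $K_j\propto\sqrt{F_j}$, rounded to integers, attains this bound in the limit.*

*Proof.* For any fixed $K_j$, segment $j$ has positive bias. So along any subsequence on which $K\delta$ is bounded, every $K_j$ tends to infinity. Whenever all $K_j\to\infty$, Theorem 2 applied to each segment gives

$$K\delta=(1+o(1))\Big(\sum_jK_j\Big)\Big(\sum_j\frac{F_j}{K_j}\Big).$$

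Both claims follow from the Cauchy–Schwarz inequality and its equality case. □

Suppose $q_j=\gamma_{MA}(\tau_j)$. Then Cauchy–Schwarz and (6) give

$$\Big(\sum_j\sqrt{F_j}\Big)^2\le\sum_j\frac{F_j}{\tau_{j+1}-\tau_j}=\frac12\sum_j\big(\eta(\tau_{j+1})-\eta(\tau_j)\big)^T(s(1)-s(0))=\mathcal F(\gamma_{GA}).$$

The optimally binned moment path therefore costs no more than the geometric path with a linear schedule.

## 5. Example and Comparison

### 5.1. Annealing Between Mirror-Image Gaussians

Grosse et al. ran AIS between two Gaussians with means $(\mp10,0)$, unit marginal variances, and correlations $\mp0.85$. They noticed that the mean log weights on $\gamma_{GA}$ and $\gamma_{MA}$ were close even for small $K$, which their asymptotic result did not guarantee.

Identity (7) explains this. The reflection $(x_1,x_2)\mapsto(-x_1,x_2)$ exchanges $p_a$ and $p_b$, and it acts linearly on both $\eta$ and $s$. On either path it therefore exchanges $p_\beta$ and $p_{1-\beta}$, so the forward and reverse biases are equal. Hence on both paths, for every $K$,

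$$\delta=\frac{J(p_a,p_b)}{2K}\approx\frac{725.93}{K}.$$

If their count of 25 intermediate distributions is read as excluding the endpoints, then $K=26$ and the expected log weight is $-27.92$. They report $-28.04$ for $\gamma_{GA}$ and $-27.15$ for $\gamma_{MA}$. Their variances and 5,000 runs give standard errors of about $0.11$ and $0.54$.

### 5.2. Comparison with the Original Proof

| Task | Grosse et al. (2013) | This paper |
|---|---|---|
| Reduce the bias | Taylor expansion of KL: zero gradient, Hessian equal to $G_\theta$, bounded third derivative | One scalar inequality, applied to (4) |
| Introduce the moments | $G_\eta\dot\eta=\dot s$, quoted from Amari & Nagaoka (2000) | Cancellation of a constant in (6) |
| Find the limit of $K\delta$ | A Riemann sum limit, two integrations, and a separate argument for splines | One summation by parts, (7) |
| Identify the limit with $\mathcal F$ | Part of the Riemann sum limit | Dominated convergence |

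*Table 1.* Ingredients of the two proofs. Both use the standard smoothness of exponential families.

Most of the saving is in the statement about the bias, which is what makes the theorem a result about AIS. For the integral identity alone, the original calculation was already short, and (8) is only a modest simplification.

## 6. Conclusion

We gave an elementary proof that geometric averages, moment averages and moment splines have the same asymptotic AIS bias. A pointwise inequality shows that the two directions of annealing share the symmetrized bias almost equally. A summation by parts then evaluates the symmetrized bias, because on all three paths the natural parameters bend only where the moments are exactly averaged. Identity (7) holds for any sequence of distributions in the family, so it also measures the effect of inexact moment matching on the discrete cost.

## Appendix

The proofs above do not depend on this appendix.

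### Remarks on Theorem 1 from Section 3

**Origins.** Writing $(q-p)/(q+p)$ as the hyperbolic tangent of half the log ratio is a standard device in work on fluctuation theorems (e.g. Merhav & Kafri, 2010). Sason & Verdú (2016) give other bounds on the asymmetry of the KL divergence, for bounded likelihood ratios. Envelope conditions on the score are classical, and Patel et al. (2026) use one for AIS.

**The need for a hypothesis.** Parts (a) and (b) together give $K\delta\to\mathcal F(\gamma)$ on any dominated path, whether or not it lies in an exponential family. This is the conclusion of Theorem 1 of Grosse et al. Their statement assumes smoothness of $\theta(\beta)$ and $G_\theta$, and their proof also uses a bounded third derivative of the KL divergence. Domination replaces that last assumption, and we do not claim that the two are equivalent for general families.

Some such assumption is necessary. Let $b\ge0$ be smooth, 1-periodic, and positive exactly on $(0,\frac12)+\mathbb Z$. Define a density on $\mathbb R$ by

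$$\sqrt{p(x)}\propto b(x)e^{-x^2}+\exp(-e^{x^4}),$$

and let $p_\beta(x)=p(x-\beta)$. The Fisher information is the finite constant $4\int((\sqrt p)')^2$.

Fix $K\ge2$ and put $t=1/K$. On the intervals $n+[t/3,2t/3]$, for $n\in\mathbb N$, the value $b(x)$ is bounded away from zero while $b(x-t)=0$. For large $n$ and suitable constants $c_1,c_2>0$, it follows that on these intervals

$$p(x)\log\frac{p(x)}{p(x-t)}\ge c_1e^{-2x^2}\big(2e^{(x-t)^4}-2x^2-c_2\big).$$

The right side tends to infinity. Thus $\delta=\infty$ for every $K\ge2$, although $\mathcal F$ is finite.

### Boundary endpoints in Section 4.1

Suppose the domain of $\mathcal Z$ is not open. The facts quoted in Section 4 still hold on its interior, except that the image of $\eta\mapsto s$ need not be convex, so the moment path may fail to exist.

Let $\gamma$ be one of the three paths. Assume that it exists, that $\eta$ and $s$ are finite and continuous on $[0,1]$, and that $\eta(\beta)$ is interior for $0<\beta<1$. We show that $\mathcal F(\gamma)$ still has the value in (5) and that $K\delta\to\mathcal F(\gamma)$, even if the Fisher information is infinite at an endpoint.

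The argument following (7) uses Lipschitz bounds only near interior knots, so $\mathcal F_K\to\frac12J(p_a,p_b)$ as before.

Fix a small $\varepsilon>0$ and let $m=\lceil\varepsilon K\rceil$. Near $\beta=0$, either $\eta$ or $s$ is affine, with some slope $v$. By (6),

$$K\sum_{k<m}J(p_k,p_{k+1})=v^T(s_m-s_0)\quad\text{or}\quad v^T(\eta_m-\eta_0),$$

respectively. By continuity, this tends to zero when $K\to\infty$ and then $\varepsilon\to0$. The same holds near $\beta=1$. Since $0\le\mathrm D_{\rm KL}\le J$, the steps not contained in $[\varepsilon,1-\varepsilon]$ contribute nothing to $K\delta$ or $\mathcal F_K$ in this double limit.

On $[\varepsilon,1-\varepsilon]$ the path is dominated. By the proof of Theorem 1, the contributions of the remaining steps to $K\delta$ and to $\mathcal F_K$ both tend to $\frac12\int_\varepsilon^{1-\varepsilon}\mathbb E_{p_\beta}[u_\beta^2]\,d\beta$. Letting $\varepsilon\to0$ and using monotone convergence gives

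$$\lim_{K\to\infty}K\delta=\mathcal F(\gamma)=\lim_{K\to\infty}\mathcal F_K=\tfrac12J(p_a,p_b).\qquad\square$$
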